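\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\x}{\underline{x}}
\newcommand{\scd}[1]{\langle #1\rangle}
\newcommand{\ns}[1]{\lVert #1\rVert}
\renewcommand{\hat}{\widehat}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\title{The No-Empty-Ball property of stationary covariance functions\\ on bounded domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

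\begin{document}
\maketitle

\begin{abstract}
A covariance function has the No-Empty-Ball (NEB) property if the kriging variance can tend to zero only at points adherent to the design. Vazquez and Bect asked for necessary and sufficient conditions. We give such conditions for continuous stationary covariances and bounded designs in $\RR^d$, assuming neither isotropy nor any regularity of the spectral measure. The property holds on every bounded set if and only if the holes of the spectral measure, defined by a local polynomial test, satisfy a conjugate-function inequality. If there is a spectral density in $L^p$ for some $p>1$, we obtain a dichotomy: either the property holds on every bounded set, or there is a $\kappa\in(0,1)$ such that the process is predicted without error at the center of every shell with radii $\kappa R$ and $R\le1$.
\end{abstract}

\section{Introduction}

In a sequential computer experiment, an expensive function $f:\XX\to\RR$ is modeled as a sample path of a random process $\xi$ \citep{sacks}, and the kriging variance is used to decide where $f$ should be evaluated next. A region where this variance is small is regarded as explored. This is justified only if the variance cannot vanish in a region that the design never visits. \citet{vbEI} called this requirement the \emph{No-Empty-Ball} (NEB) property, and it is the hypothesis of their convergence theorems for the expected improvement algorithm on a compact domain. The Gaussian covariance does not have it, and expected improvement with that covariance can miss the optimum of a smooth function \citep{yarotsky}; see also \citet{ko}.

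\citet{vb} proved that a stationary process has the NEB property if its spectral density is bounded below by the inverse of a polynomial, a condition that goes back to \citet{ys}. They left open the problem of finding necessary and sufficient conditions. The closest later work known to us is that of \citet{karvonen}. He shows that the reproducing kernel Hilbert space (RKHS) contains bump functions under a much weaker pointwise lower bound, expressed by a radial Lipschitz weight, and that it contains none if the density decays too fast. The positive result rests on the multiplier theorem of \citet{bm}, versions of which are available in several variables for radial weights or multipliers \citep{vasilyev,bergman,wei} and for smooth weights \citep{cohen}. On the line, the related problem of extrapolation from an interval is the classical type problem, solved by \citet{polt13}.

A pointwise lower bound cannot be necessary on a bounded domain, where the NEB property may hold although the spectral measure has gaps or is singular. We treat here arbitrary spectral measures in any dimension. Our main results are a spectral criterion for the property to hold on all bounded sets (Theorem~\ref{th:holes}), and a dichotomy for spectral densities in $L^p$, $p>1$ (Theorem~\ref{th:dich}). For these densities, which include those of all square-integrable covariances, a single test decides the question on every bounded set with non-empty interior. We do not consider non-stationary covariances, and we treat $\XX=\RR^d$ only under a local condition on the density.

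Section~\ref{sec:form} sets up the problem and gives equivalent formulations of the NEB property. The two main theorems are stated in Section~\ref{sec:main}. Section~\ref{sec:cons} derives conditions that are easy to check, and shows that the NEB property on a ball is enough for pointwise consistency on real-analytic functions. Proofs are collected in Sections~\ref{sec:proofs} and~\ref{sec:proofs2}.

\section{Formulations of the NEB property on a domain}
\label{sec:form}

The first assumption is in force everywhere.

\begin{assum}\label{as:stat}
The process $\xi$ is real, centered and second-order stationary on $\RR^d$. Its covariance function $k$ is continuous, and $k(0)=1$.
\end{assum}

Thus $k(x)=\int e^{i\omega\cdot x}\,d\mu(\omega)$ for a symmetric probability measure $\mu$. Let $\HH$ be the RKHS of $k$, and let $\sigma^2(x;\x_n)$ be the variance of the error of the kriging predictor of $\xi(x)$ based on $\xi(x_1),\dots,\xi(x_n)$. We write $B(c,r)$ for a closed ball of $\RR^d$, $B_r=B(0,r)$, and $\ns{\cdot}_\mu$ for the norm of $L^2(\mu)$. For a compactly supported complex measure $\lambda$, put $\hat\lambda(\omega)=\int e^{i\omega\cdot x}d\lambda(x)$. Then
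\begin{equation}\label{eq:dual}
|\scd{\lambda,f}|\le \ns{f}_\HH\,\ns{\hat\lambda}_\mu\qquad(f\in\HH).
\end{equation}
If $\lambda_{n,x}$ is the measure that puts the kriging weights at $x_1,\dots,x_n$, then $\sigma(x;\x_n)=\ns{\hat\lambda}_\mu$ for $\lambda=\delta_x-\lambda_{n,x}$.

\begin{definition}
The process has the NEB property on $\XX\subseteq\RR^d$ if, for every sequence $(x_n)$ in $\XX$ and every $x\in\XX$, the convergence $\sigma^2(x;\x_n)\to0$ implies that $x$ is adherent to $\{x_n,\ n\ge1\}$.
\end{definition}

The converse implication always holds. Say that a set $A$ \emph{determines} $\xi(x)$ if $\xi(x)$ lies in the closed linear span of $\{\xi(y),\ y\in A\}$; equivalently, if every $f\in\HH$ that vanishes on $A$ vanishes at $x$. By considering dense sequences, one sees that the NEB property on $\XX$ means that $\{y\in\XX:|y-x|\ge\varepsilon\}$ does not determine $\xi(x)$, for any $x\in\XX$ and $\varepsilon>0$. The property passes to subsets and translates of $\XX$.

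\citet{vb} state their problem with $\XX=\RR^d$. The domain of a computer experiment is bounded, however, and we shall see in Section~\ref{sec:cons} that this changes the answer.

\begin{problem}\label{pb}
Characterize the spectral measures for which $\xi$ has the NEB property on bounded domains.
\end{problem}

All our conditions say that some function $W:\RR^d\to[0,\infty]$, which measures a lack of spectral mass, is not too large. Define
\[
W^\sharp(z)=\sup_{c\in\RR^d}\bigl(W(c)-|z-c|\bigr)_+,\qquad z\in\CC^d .
\]
Either $W^\sharp\equiv\infty$, or $W^\sharp$ is $1$-Lipschitz and its restriction to $\RR^d$ is the least $1$-Lipschitz majorant of~$W$.

\begin{definition}
The function $W$ is \emph{admissible} if, for every $\varepsilon>0$, there is a $C<\infty$ such that
\begin{equation}\label{eq:loop}
\int_0^{2\pi}W^\sharp\bigl(\gamma(e^{it})\bigr)\,\frac{dt}{2\pi}
\;\le\; C+\varepsilon\int_0^{2\pi}\bigl|\Im\gamma(e^{it})\bigr|\,\frac{dt}{2\pi}
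\end{equation}
for all polynomial maps $\gamma:\CC\to\CC^d$ with $\gamma(0)=0$.
\end{definition}

Since $\Im\gamma$ is the conjugate function of $\Re\gamma$, this is an inequality of the same kind as Kolmogorov's. It is the dual form of a multiplier problem.

\begin{proposition}\label{pr:adm}
Let $\EE_R$ be the space of entire functions $F$ on $\CC^d$ such that $|F(z)|e^{-R|\Im z|}$ is bounded. The following assertions are equivalent:
\begin{enumerate}[i)]
\item $W$ is admissible;
\item for every $\varepsilon>0$ there is a non-zero $\Phi\in\EE_\varepsilon$ with $|\Phi|\le e^{-W^\sharp}$ on $\RR^d$.
\end{enumerate}
If $d=1$, or if $W$ is radial, they are also equivalent to
\begin{equation}\label{eq:logint}
\int_{\RR}\frac{W^\sharp(te_1)}{1+t^2}\,dt<\infty .
\end{equation}
\end{proposition}

We claim no originality for the principle behind this proposition. Dualities of this kind are used by \citet{koosis} and \citet{khab}, and~\eqref{eq:logint} is the condition of Beurling and Malliavin, extended to radial weights by \citet{vasilyev}. For non-radial $W$ we do not reduce~\eqref{eq:loop} to the convergence of an integral.

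For a non-empty compact set $K$, put
\[
N_K(\omega)=\sup\bigl\{|\hat\lambda(\omega)|:\ \operatorname{supp}\lambda\subseteq K,\ \ns{\hat\lambda}_\mu\le1\bigr\}\in[1,\infty].
\]
Then $N_K(\omega)^{-2}$ is the infimal variance of a linear unbiased estimator, from observations on $K$, of the amplitude of a trend $e^{i\omega\cdot x}$. It is the minimum variance spectrum of \citet{capon}.

\begin{theorem}\label{th:form}
Let $\XX\subseteq\RR^d$ be open. The following assertions are equivalent:
\begin{enumerate}[i)]
\item $\xi$ has the NEB property on every compact subset of $\XX$;
\item for every compact $K\subset\XX$ and every $\varepsilon>0$, there is a non-zero continuous stationary covariance $k_\varepsilon$, vanishing outside $B_\varepsilon$, such that $(k-k_\varepsilon)(x-y)$ is positive semidefinite on $K$;
\item for every non-empty compact $K\subset\XX$, the function $\log N_K$ is admissible.
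\end{enumerate}
\end{theorem}

In the language of geostatistics, ii) says that the model contains nested structures of arbitrarily short range. Theorem~\ref{th:form} is exact for every open set, but $N_K(\omega)$ depends on the whole of $\mu$. We now replace it by a local quantity.

\section{Holes in the spectrum, and a dichotomy}
\label{sec:main}

\begin{definition}
Let $a>0$ and let $n\ge1$ be an integer. The ball $B=B(c,n/a)$ is an \emph{$a$-hole} of $\mu$ if there is a complex polynomial $P$ of degree at most $n$ such that
\begin{equation}\label{eq:hole}
P(c)=1,\qquad |P|\le2\ \text{ on }B,\qquad \int_B|P|^2\,d\mu\le e^{-n}.
\end{equation}
We denote by $\Delta_a(c)$ the supremum of the diameters of the $a$-holes centered at $c$, with $\Delta_a(c)=0$ if there is none.
\end{definition}

Deciding whether $B$ is a hole is a finite-dimensional convex problem, which involves only the moments of $\mu|_B$ of order at most $2n$. A ball can be a hole because it has little mass, in which case $P=1$ will do. It can also be a hole because its mass lies close to an algebraic hypersurface.

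\begin{theorem}\label{th:holes}
For every dimension $d$, every spectral measure $\mu$ and every $a>0$,
\[
\text{NEB property on }B_{7a}\ \Longrightarrow\ \Delta_a\text{ is admissible}\ \Longrightarrow\ \text{NEB property on }B_{a/15}.
\]
In particular, $\xi$ has the NEB property on every bounded set if and only if $\Delta_a$ is admissible for all $a>0$. It has the property on some set with non-empty interior if and only if $\Delta_a$ is admissible for some $a>0$.
\end{theorem}

In general the size of the domain matters, as periodic covariances show, and Theorem~\ref{th:holes} locates the critical radius up to an absolute factor. This dependence disappears under a mild assumption.

\begin{assum}\label{as:Lp}
The measure $\mu$ has a density $S\in L^p(\RR^d)$ for some $1<p<\infty$.
\end{assum}

Assumption~\ref{as:Lp} holds whenever $k$ is square-integrable. It imposes no lower bound on $S$ and no continuity.

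\begin{theorem}\label{th:dich}
Let Assumption~\ref{as:Lp} hold.
\begin{enumerate}[i)]
\item If $\Delta_1$ is admissible, then $\xi$ has the NEB property on every bounded set.
\item If $\Delta_1$ is not admissible, there is a $\kappa\in(0,1)$ such that, for all $x\in\RR^d$ and all $R\in(0,1]$, the shell $\{y:\kappa R\le|y-x|\le R\}$ determines $\xi(x)$.
\end{enumerate}
Consequently, for every bounded set $\XX$ with non-empty interior, $\xi$ has the NEB property on $\XX$ if and only if $\Delta_1$ is admissible.
\end{theorem}

Under Assumption~\ref{as:Lp}, therefore, a single bounded design that leaves an empty ball with vanishing variance at its center forces the same defect at every point and at every small scale. Theorem~\ref{th:dich} is a multivariate counterpart, for the NEB property, of the theorem of \citet{polt19} that a Frostman measure on the line has exponential type zero or infinity. His proof uses a one-dimensional formula for the type. Ours takes approximate fractional powers of an entire function by means of an $L^2$ extension theorem, in the spirit of \citet{demailly}.

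Theorems~\ref{th:holes} and~\ref{th:dich} are our answer to Problem~\ref{pb}. If $d=1$ or $k$ is isotropic, the test on $\Delta_a$ is simply~\eqref{eq:logint}. For the Gaussian covariance, the choice $P=1$ gives $\Delta_1(c)\ge|c|-2$ for large $|c|$, so the second case of Theorem~\ref{th:dich} occurs.

\section{Averaged spectral conditions and consistency for analytic functions}
\label{sec:cons}

It is often enough to know the masses of the balls of one fixed radius.

\begin{corollary}\label{co:mass}
Fix $L>0$ and put $W(c)=-\log\mu(B(c,L))$.
\begin{enumerate}[i)]
\item If $W$ is admissible, then $\xi$ has the NEB property on $B_{1/(6L)}$, and under Assumption~\ref{as:Lp} on every bounded set. This applies when $W(c)\le w(|c|)$ for a finite non-decreasing $w$ with $\int_1^\infty w(t)t^{-2}dt<\infty$.
\item Suppose that $W$ is finite and $\sup_{|c-c'|\le L}|W(c)-W(c')|<\infty$. If $\xi$ has the NEB property on a set with non-empty interior, then $W$ is admissible.
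\item Suppose that $\mu$ has a density $S>0$ a.e., with $\sup_c\int_{B(c,L)}S\cdot\int_{B(c,L)}S^{-1}<\infty$. Then $\xi$ has the NEB property on $\RR^d$ if and only if $W$ is admissible.
\end{enumerate}
\end{corollary}

By i), on bounded sets and under Assumption~\ref{as:Lp}, the lower bound of \citet{ys} is needed only on average. The hypothesis of iii) holds, for instance, if $\log S$ is uniformly continuous. Two examples with $d=1$ show the role of the assumptions.

\emph{Bounded domains differ from $\RR^d$.} For $k(x)=(1-|x|)_+$ we have $S(\omega)=(1-\cos\omega)/(\pi\omega^2)$, and i) with $L=\pi$ gives the NEB property on every bounded set. The property fails on $\RR$. Indeed, if $f\in\HH$ is supported in an interval of length less than $1$, then $\int|\hat f|^2/S<\infty$ forces $\hat f(2\pi n)=0$ for all integers $n\neq0$. Hence $f$ is constant on a unit interval containing its support, and $f=0$.

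\emph{Theorem~\ref{th:dich} is false for $p=1$.} Let $\mu$ spread a mass proportional to $(1+n^2)^{-1}$ uniformly on the interval of length $e^{-n^2}$ centered at each integer $n$. By i) with $L=2$, the NEB property holds on $B_{1/12}$. For $f\in\HH$, the spectral representation shows that $f(\cdot+2\pi)-f$ is entire. If $f$ vanishes on $[1,9]$, this difference vanishes on $[1,2]$, hence everywhere, and $f(0)=f(2\pi)=0$. The property thus fails on $[0,9]$.

\medskip
The second problem raised by \citet{vb} is to describe the functions for which the kriging predictor is pointwise consistent. We do not solve it, but the NEB property alone already provides a large class of such functions. The inclusion of polynomials was obtained by \citet{karvonen} under his lower bound on the density.

\begin{corollary}\label{co:an}
Let $\xi$ have the NEB property on an open ball $\XX$, let $f$ be real-analytic on $\XX$, and let $K\subset\XX$ be compact. Then $f$ agrees on $K$ with an element of $\HH$. In particular, there is a $C<\infty$ such that
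\[
|f(x)-\scd{\lambda_{n,x},f}|\le C\,\sigma(x;\x_n)
\]
for all $n$ and all $x,x_1,\dots,x_n\in K$.
\end{corollary}

\section{Proofs of Proposition~\ref{pr:adm} and Theorems~\ref{th:form}--\ref{th:dich}}
\label{sec:proofs}

\subsection{Results used}

Let $F$ be entire, bounded on $\RR^d$, and $O((1+|z|)^me^{R|\Im z|})$ for some $m$. The one-variable theory \citep[Chapters 6 and 11]{boas} gives
\begin{equation}\label{eq:poisson}
\log|F(\omega+iy)|\le R|y|+\int_\RR\log|F(\omega+ty)|\,\frac{dt}{\pi(1+t^2)} .
\end{equation}
In particular $|F(z)|\le\ns{F}_\infty e^{R|\Im z|}$, where $\ns{F}_\infty=\sup_{\RR^d}|F|$. It also gives Bernstein's inequality: on $\RR^d$, the $j$th derivative of $F$ in a real unit direction is bounded by $R^j\ns{F}_\infty$. By the Paley--Wiener theorem, an element of $\EE_R$ that is integrable on $\RR^d$ is the transform of a continuous function supported in $B_R$.

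For each $\varepsilon>0$ we fix the transform $\Theta_\varepsilon$ of a smooth probability density supported in $B_\varepsilon$. Then $\Theta_\varepsilon(0)=1=\ns{\Theta_\varepsilon}_\infty$, and $\Theta_\varepsilon(z)=O((1+|z|)^{-m}e^{\varepsilon|\Im z|})$ for every $m$.

We use three further theorems; ``psh'' stands for plurisubharmonic.
\begin{enumerate}[(A)]
\item \citep{bm} If $w\ge0$ is Lipschitz on $\RR$ and $\int w(t)(1+t^2)^{-1}dt<\infty$, there are non-zero entire functions $\phi$ of arbitrarily small exponential type with $|\phi|\le e^{-w}$ on $\RR$.
\item \citep{poletsky,bs} If $g:\CC^d\to\RR$ is continuous, then $z\mapsto\inf_\gamma\frac1{2\pi}\int_0^{2\pi}g(z+\gamma(e^{it}))\,dt$ is psh or identically $-\infty$. The infimum is over polynomial maps with $\gamma(0)=0$.
\item \citep{ot} If $U$ is psh on $\CC^d$ and $U(0)>-\infty$, there is an entire $G$ with $G(0)=e^{U(0)}$ and $\int_{\CC^d}|G|^2e^{-2U}(1+|z|^2)^{-2d}\le C_d$. This is their extension theorem from a hyperplane $\{z_j=0\}$, with weight $(1+|z_j|^2)^{-2}$, applied $d$ times.
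\end{enumerate}
Write $U_s(z)$ for the mean of $U$ over the complex ball of center $z$ and radius $s$. On this ball, apply the sub-mean inequality to $\log|G|=U+\frac12\log(|G|^2e^{-2U})$, and then Jensen's inequality to the last term. The function in (C) is seen to satisfy
\begin{equation}\label{eq:OT}
|G(z)|\le C_d'\,s^{-d}(1+|z|)^{2d}\,e^{U_s(z)}\qquad(z\in\CC^d,\ 0<s\le1).
\end{equation}
Finally, for either square root of $z\cdot z=\sum_j z_j^2$,
\begin{equation}\label{eq:sqrt}
|\Im\sqrt{z\cdot z}\,|^2=\tfrac12\bigl(|z\cdot z|-\Re (z\cdot z)\bigr)\le|\Im z|^2 .
\end{equation}

\subsection{Proof of Proposition~\ref{pr:adm}}

Each of the three conditions implies that $W^\sharp$ is finite, hence $1$-Lipschitz.

Assume i). Apply (B) to the Lipschitz function $g=\varepsilon|\Im z|-W^\sharp$. The resulting function $U$ satisfies $U\le g$ and, by~\eqref{eq:loop}, $U(0)>-\infty$. By~\eqref{eq:OT} with $s=1$ there is a non-zero entire $G$ with $|G|\le C(1+|z|)^{2d}e^{g}$. A small multiple of $G\Theta_\varepsilon$ satisfies ii) with $2\varepsilon$ in place of $\varepsilon$.

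Assume ii). After a real translation and multiplication by a constant, we may suppose that $\Phi(0)\ne0$. Let $z=\omega+iy$ and $c\in\RR^d$. On one of the intervals $[0,1]$, $[-1,0]$ we have $ty\cdot(\omega-c)\le0$, and therefore $|\omega+ty-c|\le|z-c|$. This interval has weight $1/4$ in~\eqref{eq:poisson}. Optimizing over $c$, we get
\[
\log|\Phi(z)|\le\varepsilon|\Im z|-\tfrac14W^\sharp(z).
\]
The sub-mean inequality for $\log|\Phi\circ\gamma|$ now gives~\eqref{eq:loop}, with $4\varepsilon$ and $C=-4\log|\Phi(0)|$.

Moreover, $t\mapsto\Phi(te_1)$ is non-zero, of exponential type and bounded on $\RR$. Its logarithmic integral converges, which gives~\eqref{eq:logint}. Conversely, assume~\eqref{eq:logint} and apply (A) to $w(t)=W^\sharp(te_1)$. If $d=1$, take $\Phi=\phi$. If $W$ is radial, take $\Phi(z)=\phi(\sqrt{z\cdot z})\,\phi(-\sqrt{z\cdot z})$, which is entire, and use~\eqref{eq:sqrt}. \qed

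\subsection{Proof of Theorem~\ref{th:form}}

We call $\Phi$ a \emph{multiplier of type $\varepsilon$} for a non-empty compact set $K$ if $\Phi\in\EE_\varepsilon$, $\Phi\ne0$, and
\[
\ns{\Phi\hat\lambda}_\infty\le\ns{\hat\lambda}_\mu\quad\text{for all complex measures $\lambda$ supported in $K$.}
\]
Taking a Dirac measure for $\lambda$ shows that $\ns{\Phi}_\infty\le1$.

\begin{lemma}\label{le:mult}\leavevmode
\begin{enumerate}[a)]
\item If $K$ has multipliers of every type $\varepsilon>0$, then the covariances $k_\varepsilon$ of Theorem~\ref{th:form} exist for $K$. Their existence implies the NEB property on $K$.
\item If the NEB property holds on all compact subsets of an open set $\XX$, then every non-empty compact $K\subset\XX$ has multipliers of every type.
\item If $0<\varepsilon\le R$ and the shell $\{\varepsilon\le|y|\le3R\}$ does not determine $\xi(0)$, then $B_R$ has a multiplier of type $\varepsilon$.
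\end{enumerate}
\end{lemma}

\begin{proof}
a) Let $\Phi$ be a multiplier of type $\varepsilon/4$ and write $\Phi\Theta_{\varepsilon/4}=\hat\psi$, where $\psi\neq0$ is continuous and supported in $B_{\varepsilon/2}$. By Plancherel's formula, $\ns{\psi*\lambda}_{L^2}^2\le C\ns{\hat\lambda}_\mu^2$ for $\lambda$ supported in $K$. We may therefore take $k_\varepsilon(h)=C^{-1}\Re\int\psi(v+h)\overline{\psi(v)}\,dv$.

Given such a covariance, let $x,x_1,\dots,x_n\in K$ with $|x_i-x|>\varepsilon$ for all $i$. Then $\delta_x$ and $\lambda_{n,x}$ are orthogonal for the quadratic form of $k_\varepsilon$, so $\sigma^2(x;\x_n)\ge k_\varepsilon(0)>0$.

For b) and c), it is enough to find a continuous $\varphi\ne0$ supported in $B_\varepsilon$ such that
\begin{equation}\label{eq:transl}
|\scd{\lambda,\varphi(\cdot-t)}|\le C\ns{\hat\lambda}_\mu\qquad(t\in K+B_\varepsilon,\ \operatorname{supp}\lambda\subseteq K).
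\end{equation}
Indeed, the function $t\mapsto\scd{\lambda,\varphi(\cdot-t)}$ vanishes outside $K+B_\varepsilon$, and its transform is $\hat\lambda(\omega)\hat\varphi(-\omega)$. A constant multiple of $\hat\varphi(-\,\cdot)$ is then a multiplier.

c) Take $f\in\HH$ vanishing on the shell with $f(0)\ne0$, and put $\varphi=f\mathbf 1_{B_\varepsilon}$. For $|t|\le R+\varepsilon$ we have $\varphi(\cdot-t)=f(\cdot-t)$ on $K=B_R$. Translations are isometries of $\HH$, so~\eqref{eq:transl} follows from~\eqref{eq:dual}.

b) Choose $\rho>0$ with $K'=K+B_{3\rho}\subset\XX$, and points $t_1,\dots,t_m\in K$ such that the balls $B(t_j,\rho)$ cover $K$. We may suppose $\varepsilon\le\rho$. By the NEB property on $K'$ there are $f_j\in\HH$ and continuous $\varphi_j\ne0$, supported in $B_{\varepsilon/m}$, with $f_j=\varphi_j(\cdot-t_j)$ on $K'$. The function $\varphi=\varphi_1*\dots*\varphi_m$ is supported in $B_\varepsilon$. It is non-zero because the $\hat\varphi_j$ are entire.

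Given $t\in K+B_\varepsilon$, choose $j$ with $|t-t_j|\le2\rho$, and write $\varphi=\varphi_j*\nu_j$, where the finite measure $\nu_j$ is the convolution of the other factors. For $x\in K$,
\[
\varphi(x-t)=\int f_j(x+t_j-t-v)\,d\nu_j(v),
\]
since the argument of $f_j$ stays in $K'$. Hence~\eqref{eq:transl} holds with $C=\max_j\ns{f_j}_\HH\ns{\nu_j}_{\rm TV}$.
\end{proof}

A multiplier is small at a point where $N_K$ is large. The next lemma shows that it is then small on a large ball around this point. This is why no regularity of $\mu$ is needed.

\begin{lemma}\label{le:prop}
Let $K\subseteq B_R$ be compact and non-empty, $\eta>0$ and $w_0\ge0$. Suppose that $\log N_K(c)\ge\eta W(c)$ whenever $W(c)>w_0$. Put
\[
\delta=\min\Bigl(1,\frac{\eta}{4R}\Bigr),\qquad \beta=\frac{\eta\log2}{12\log(4/\delta)} .
\]
If $K$ has a multiplier of type $\varepsilon\le\min(R,\beta/3)$, then there is a non-zero $\Phi_1\in\EE_{\lceil1/\beta\rceil\varepsilon}$ with $|\Phi_1|\le e^{-W^\sharp}$ on $\RR^d$. In particular, $W$ is admissible if $K$ has multipliers of every type.
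\end{lemma}

\begin{proof}
Let $\Phi$ be the multiplier. Fix $c$ with $W(c)>w_0$, and $0<w<W(c)$. There is an $F=\hat\lambda$, with $\lambda$ supported in $K$, such that $F(c)=1$ and $\ns{F}_\mu\le e^{-\eta w}$. Since $\Phi F\in\EE_{2R}$,
\[
\log|\Phi(z)|+\log|F(z)|\le-\eta w+2R|\Im z| .
\]
Let $\theta$ be a real unit vector such that $u(\zeta)=\log|\Phi(c+\zeta\theta)|$ is not identically $-\infty$, and let $M(s)$ be the mean of $u$ on the circle $|\zeta|=s$. The mean of $\log|F(c+\zeta\theta)|$ on this circle is non-negative, so $M(\delta w)\le-\eta w/2$. Also $u(\zeta)\le\varepsilon|\zeta|$, so $M(4w)\le4\varepsilon w$. As $M$ is convex in $\log s$,
\[
M(2w)\le-\frac{\log2}{\log(4/\delta)}\,\frac{\eta w}2+4\varepsilon w=-6\beta w+4\varepsilon w .
\]
The subharmonic function $u-2\varepsilon w$ is non-positive on $|\zeta|\le2w$, and the Poisson kernel of this disc is at least $1/3$ at points with $|\zeta|\le w$. At these points,
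\[
u(\zeta)\le2\varepsilon w+\tfrac13\bigl(M(2w)-2\varepsilon w\bigr)\le-2\beta w+3\varepsilon w\le-\beta w .
\]
Letting $\theta$ vary and $w\uparrow W(c)$, we get $|\Phi(\omega)|\le e^{-\beta W(c)}$ for $|\omega-c|<W(c)$. The points $c$ with $W(c)\le w_0$ contribute at most $w_0$ to $W^\sharp$. Hence $|\Phi|\le e^{\beta(w_0-W^\sharp)}$ on $\RR^d$, and we take $\Phi_1=(e^{-\beta w_0}\Phi)^{\lceil1/\beta\rceil}$.
\end{proof}

We can now prove Theorem~\ref{th:form}. Assertion i) implies iii) by Lemma~\ref{le:mult}\,b) and Lemma~\ref{le:prop}, with $W=\log N_K$ and $\eta=1$. Under iii), Proposition~\ref{pr:adm} provides non-zero functions $\Phi\in\EE_\varepsilon$ with $|\Phi|\le1/N_K$, and these are multipliers for $K$. Lemma~\ref{le:mult}\,a) then gives ii), and shows that ii) implies i). \qed

\subsection{Proof of Theorem~\ref{th:holes}}

\emph{First implication.} Let $B=B(c,r)$, $r=n/a$, be an $a$-hole with polynomial $P$. We translate the frequency variable so that $c=0$; the symmetry of $\mu$ plays no role in the following construction. Put
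\begin{equation}\label{eq:F}
F(z)=P(z)\left(\frac{\sin(b\sqrt{z\cdot z})}{b\sqrt{z\cdot z}}\right)^{n},\qquad b=\frac{2e}{r}.
\end{equation}
Chebyshev's inequality for polynomials, on lines through the origin, gives $|P(\omega)|\le2(2|\omega|/r)^n$ for real $|\omega|\ge r$. Using also $|\sin\zeta/\zeta|\le e^{|\Im\zeta|}$ and~\eqref{eq:sqrt}, we obtain
\begin{equation}\label{eq:Fb}
|F(z)|\le|P(z)|\,e^{2ea|\Im z|},\qquad \ns{F}_\infty\le2,\qquad |F(\omega)|\le2e^{-n}\ \text{ for real }|\omega|\ge r .
\end{equation}
Thus $F\in\EE_{2ea}$, $F(0)=1$, and $\ns{F}_\mu^2\le e^{-n}+4e^{-2n}\le3e^{-n}$. The function $F\Theta_{a/2}$ is the transform of a measure supported in $B_{6a}$, so $N_{B_{6a}}(c)\ge e^{n/2}/\sqrt3$. This is at least $e^{n/4}$ if $n\ge3$. Therefore
\begin{equation}\label{eq:NDelta}
\log N_{B_{6a}}(c)\ge\frac a8\,\Delta_a(c)\qquad\text{whenever }\Delta_a(c)>4/a .
\end{equation}
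If the NEB property holds on $B_{7a}$, then $B_{6a}$ has multipliers of every type by Lemma~\ref{le:mult}\,b), and $\Delta_a$ is admissible by Lemma~\ref{le:prop}.

\medskip
\emph{Second implication.} As in classical sampling theorems, we work at a point where a band-limited function is nearly maximal. Let $\Delta_a$ be admissible, $R=a/15$ and $\varepsilon\le R$. Taking a power of a function given by Proposition~\ref{pr:adm}, we find a non-zero $\Phi\in\EE_\varepsilon$ with $|\Phi|\le\exp(-a\Delta_a^\sharp)$ on $\RR^d$.

Let $\lambda\ne0$ be supported in $B_R$ and put $G=\Phi\hat\lambda\in\EE_{2R}$. After multiplying $\lambda$ by a scalar, we may assume that $\ns{G}_\infty\le3/2$ and that $G(c)=1$ for some $c\in\RR^d$. Since $\Delta_a(c)$ is finite, it equals $2n_0/a$ for an integer $n_0\ge0$. Put $n=n_0+2$ and $B=B(c,n/a)$. This ball is not an $a$-hole, and on it
\[
a\Delta_a^\sharp\ge2n_0-n=n-4 .
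\]
Let $P$ be the Taylor polynomial of degree $n$ of $G$ at $c$. By Bernstein's inequality and $2e/15<1/e$,
\[
|G-P|\le\frac32\,\frac{(2n/15)^{n+1}}{(n+1)!}\le\frac32\Bigl(\frac{2e}{15}\Bigr)^{n+1}\le e^{-n}\quad\text{on }B .
\]
Hence $P(c)=1$ and $|P|\le2$ on $B$, so the last condition in~\eqref{eq:hole} must fail. This gives
\[
e^{-n/2}<\ns{P\mathbf 1_B}_\mu\le e^{-n}+\ns{G\mathbf 1_B}_\mu\le e^{-n}+e^{4-n}\ns{\hat\lambda}_\mu .
\]
It follows that $e^4\ns{\hat\lambda}_\mu>e^{n/2}-1\ge e-1>\ns{G}_\infty$. Thus $e^{-4}\Phi$ is a multiplier of type $\varepsilon$ for $B_R$, and Lemma~\ref{le:mult}\,a) applies. \qed

\subsection{Proof of Theorem~\ref{th:dich}}

The main step is to show that a hole can be detected from an arbitrarily small ball $B_R$, with an exponent proportional to $R$. A small power of the function~\eqref{eq:F} would do this, if it were entire.

\begin{lemma}\label{le:root}
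Let Assumption~\ref{as:Lp} hold and put $\eta_0=(1-1/p)/(768\,d)$. For every $R\in(0,1]$ there is a $w_0$ such that
\[
\log N_{B_R}(c)\ge\eta_0R\,\Delta_1(c)\qquad\text{whenever }\Delta_1(c)>w_0 .
\]
\end{lemma}

\begin{proof}
Let $B=B(c,n)$ be a $1$-hole with polynomial $P$. We translate again so that $c=0$, which does not change $\ns{S}_{L^p}$. Below, $C$ denotes constants that depend only on $d$, $R$, $p$ and $\ns{S}_{L^p}$.

Let $F$ be given by~\eqref{eq:F} with $a=1$, so that $|F(z)|\le2e^{6|\Im z|}$. Put $\alpha=R/12$ and $U=\alpha\log|F|$. Let $G$ be given by (C), and put $F_1=G\Theta_{R/2}$. By~\eqref{eq:OT} with $s=1$, $F_1$ belongs to $\EE_R$ and is integrable on $\RR^d$. It is therefore the transform of a measure supported in $B_R$. Moreover $F_1(0)=1$, and
\begin{equation}\label{eq:F1}
\ns{F_1}_\infty\le C,\qquad |F_1(\omega)|\le Cs^{-d}e^{U_s(\omega)}\quad(\omega\in\RR^d,\ 0<s\le1).
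\end{equation}
We estimate $\int|F_1|^2d\mu$ on three sets.

\emph{Outside $B$.} Let $|\omega|\ge n$. At least half of the volume of the complex unit ball centered at $\omega$ consists of points $\omega'+iy$ with $|\omega'|\ge n$. For such a point, $|\omega'+ty|\ge n$ for all $t\ge0$ or for all $t\le0$. By~\eqref{eq:poisson} and~\eqref{eq:Fb}, $\log|F(\omega'+iy)|\le\log2+6-n/2$. Hence $U_1(\omega)\le C-\alpha n/4$, and
\[
\int_{\RR^d\setminus B}|F_1|^2\,d\mu\le Ce^{-\alpha n/2}.
\]

\emph{The regular part of $B$.} From now on let $s=e^{-\alpha n/(4d)}$. Put $u=\log|P|$ and
\[
A=\{\omega\in B:\ u_s(\omega)>u(\omega)+1\}.
\]
On $B\setminus A$ we have $U_s\le\alpha(u+7)$ by~\eqref{eq:Fb}. By~\eqref{eq:F1}, H\"older's inequality and~\eqref{eq:hole},
\[
\int_{B\setminus A}|F_1|^2\,d\mu\le Cs^{-2d}\int_B|P|^{2\alpha}\,d\mu\le Cs^{-2d}e^{-\alpha n}=Ce^{-\alpha n/2}.
\]

\emph{The exceptional set $A$.} If $\zeta,h\in\CC$ and $|h|\le s$, the inequality $\log(1+v)\le\sqrt v$ gives
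\[
\int_{-n}^n\log\frac{|t+h-\zeta|}{|t-\zeta|}\,dt\le\int_{-n}^n\sqrt{\frac{s}{|t-\Re\zeta|}}\,dt\le4\sqrt{sn}.
\]
Now let $h\in\CC^d$ with $|h|\le s$, and pass from $u(\omega)$ to $u(\omega+h)$ by shifting one coordinate at a time. At each step, for almost all values of the other coordinates, we are dealing with a non-zero polynomial in one variable with at most $n$ zeros. Therefore
\[
\int_{[-n,n]^d}\bigl(u(\omega+h)-u(\omega)\bigr)\,d\omega\le d\,n\,(2n)^{d-1}\cdot4\sqrt{sn}.
\]
Averaging over $h$, we get the same bound for the integral of $u_s-u$, which is non-negative because $u$ is psh. By Markov's inequality, $A$ has Lebesgue measure $|A|\le Cn^{d+1}\sqrt s$. Assumption~\ref{as:Lp} now gives
\[
\int_A|F_1|^2\,d\mu\le C\,|A|^{1-1/p}\le Cn^{d+1}\exp\Bigl(-\frac{(1-1/p)\,\alpha n}{8d}\Bigr).
\]

The last bound dominates the other two. For $n$ larger than a constant that does not depend on $c$, we conclude that
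\[
\log N_{B_R}(c)\ge-\log\ns{F_1}_\mu\ge\frac{(1-1/p)\,\alpha n}{32\,d}=\eta_0R\cdot2n .\qedhere
\]
\end{proof}

We prove assertion ii) by contraposition. Suppose that no $\kappa$ has the stated property. By stationarity, for every $\kappa\in(0,1/3)$ there is then an $R\in(0,1/3]$ such that the shell $\{3\kappa R\le|y|\le3R\}$ does not determine $\xi(0)$. By Lemma~\ref{le:mult}\,c), $B_R$ has a multiplier of type $\varepsilon=3\kappa R$.

By Lemma~\ref{le:root}, we can apply Lemma~\ref{le:prop} with $K=B_R$, $W=\Delta_1$ and $\eta=\eta_0R$. Here $\delta=\eta_0/4$, so $\beta=\beta_0R$ with $\beta_0\in(0,1)$ depending only on $d$ and $p$. If $\kappa\le\beta_0/9$, we obtain a non-zero function bounded by $\exp(-\Delta_1^\sharp)$ on $\RR^d$, of type
\[
\lceil1/\beta\rceil\,\varepsilon\le\frac{2}{\beta_0R}\cdot3\kappa R=\frac{6\kappa}{\beta_0}.
\]
This bound does not involve $R$, and $\kappa$ is arbitrarily small. Hence $\Delta_1$ is admissible, which proves ii).

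Suppose now that $\Delta_1$ is admissible, so that $\xi$ has the NEB property on $B_{1/15}$ by Theorem~\ref{th:holes}. For $b>0$, the process $x\mapsto\xi(bx)$ satisfies Assumption~\ref{as:Lp} and has the NEB property on a neighborhood of the origin. The conclusion of ii) is false for this process, so its own function $\Delta_1$ is admissible. By Theorem~\ref{th:holes} it has the NEB property on $B_{1/15}$; that is, $\xi$ has the property on $B_{b/15}$. As $b$ is arbitrary, i) follows. \qed

\section{Proofs of the corollaries}
\label{sec:proofs2}

\begin{proof}[Proof of Corollary~\ref{co:mass}]
i) Let $R=1/(6L)$ and $\varepsilon\le R$, and let $\Phi\in\EE_\varepsilon$ be given by Proposition~\ref{pr:adm}. For $\lambda\neq0$ supported in $B_R$, normalize $G=\Phi\hat\lambda$ so that $\ns{G}_\infty\le3/2$ and $G(c)=1$ for some $c$. On $B(c,L)$ we have $|G|\ge1-3RL=1/2$ by Bernstein's inequality, and $|\Phi|\le e^{L-W(c)}$. Hence
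\[
\tfrac14e^{-W(c)}\le e^{2L-2W(c)}\ns{\hat\lambda}_\mu^2 .
\]
As $0\le W(c)<\infty$, it follows that $\ns{\hat\lambda}_\mu\ge e^{-L}/2$. So $e^{-L}\Phi/3$ is a multiplier for $B_R$, and we conclude by Lemma~\ref{le:mult}\,a) and Theorem~\ref{th:dich}.

If $w$ is as stated, then $w(t)=o(t)$. The radial function $V=w(|\cdot|)$ thus satisfies $V^\sharp(\omega)\le w(2|\omega|)+C$. It is admissible by~\eqref{eq:logint}, and so is $W\le V$.

ii) Chaining the hypothesis and covering $B(c,r)$ by balls of radius $L$, we get $\mu(B(c,r))\le e^{C(1+r)-W(c)}$. With $P=1$, the ball $B(c,n/a)$ is therefore an $a$-hole as soon as $n+C(1+n/a)\le W(c)$. By~\eqref{eq:NDelta}, for each $a$ there is an $\eta>0$ such that $\log N_{B_{6a}}\ge\eta W$ wherever $W$ is large enough. For small $a$ the NEB property holds on $B_{7a}$, and Lemmas~\ref{le:mult}\,b) and~\ref{le:prop} apply.

iii) Let $|c-c'|\le L$ and $E=B(c,L)\cap B(c',L)$. The volume of $E$ is bounded below, and
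\[
|E|^2\le\int_ES\int_ES^{-1}\le Ce^{W(c)-W(c')} .
\]
The hypothesis of ii) thus holds, which gives necessity.

Conversely, let $W$ be admissible. With $\Phi\in\EE_\varepsilon$ as in Proposition~\ref{pr:adm}, write $\hat\psi=\Phi\Theta_\varepsilon$. Then
\[
\int_{B(c,L)}|\hat\psi|^2S^{-1}\le C\sup_{B(c,L)}|\Theta_\varepsilon|^2 .
\]
Summing over a sufficiently fine lattice of centers, we get $\int|\hat\psi|^2S^{-1}<\infty$. The real or the imaginary part of $\psi$ is then a non-zero element of $\HH$ supported in $B_{2\varepsilon}$. Its translates, for arbitrary $\varepsilon$, give the NEB property on $\RR^d$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:an}]
We may assume that $\XX$ is centered at the origin and that $K=B_R$. Let $\Lambda$ be the set of measures $\lambda$ supported in $K$ with $\ns{\hat\lambda}_\mu\le1$. Given $\delta\in(0,1)$, let $\Phi$ be a multiplier for $K$ of type $\varepsilon=\delta(\delta/2)^{2d}$.

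Let $|z|\ge1$. The function $2\varepsilon|z|-\log|\Phi|$ is non-negative on the complex ball of center $0$ and radius $2|z|$. Its mean there is at most $2\varepsilon|z|+C$, because the means of $\log|\Phi|$ increase with the radius. Hence the mean of $-\log|\Phi|$ over the smaller ball of center $z$ and radius $\delta|z|$ is at most $2\delta|z|+C_\delta$. On the smaller ball, $\log|\Phi\hat\lambda|\le(R+\varepsilon)(|\Im z|+\delta|z|)$. The sub-mean inequality gives
\begin{equation}\label{eq:infra}
\log|\hat\lambda(z)|\le R|\Im z|+(R+4)\,\delta|z|+C_\delta\qquad(\lambda\in\Lambda).
\end{equation}
By the maximum principle this extends to $|z|\le1$, with a larger $C_\delta$.

By the Ehrenpreis--Martineau theorem \citep[Theorem~4.5.3]{hormander}, the Fourier--Laplace transform is a bijection from the analytic functionals carried by $B_R$ onto the entire functions that are $O(e^{R|\Im z|+\delta|z|})$ for every $\delta>0$. It is a continuous map between Fr\'echet spaces, so its inverse is continuous. Thus~\eqref{eq:infra} shows that, for every bounded complex neighborhood $\Omega$ of $B_R$,
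\[
|\scd{\lambda,g}|\le C_\Omega\sup_\Omega|g|\qquad(\lambda\in\Lambda,\ g\text{ entire}).
\]
The function $f$ extends holomorphically to a convex neighborhood of $B_R$, and is a uniform limit of polynomials on a smaller one. Therefore $|\scd{\lambda,f}|\le C\ns{\hat\lambda}_\mu$ for all $\lambda$ supported in $K$. By the Riesz representation theorem, $f$ agrees on $K$ with an element of $\HH$. The error bound is the case $\lambda=\delta_x-\lambda_{n,x}$.
\end{proof}

\end{document}
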